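\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Es}{\hat{E}^{\,\mathrm{seq}}}

\title{Rate-Optimal PAC-Bayes Analysis of Multi-view Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a PAC-Bayes bound for multi-view linear and kernel classifiers in which the agreement between views, measured on the training sample itself, enlarges the margins. The complexity term is exactly the co-regularizer of the multi-view SVM. The trace, determinant and deviation terms in the bounds of Sun, Shawe-Taylor and Mao disappear, and neither bounded features nor held-out data are required. The main tool is a Gaussian prior on sequences of classifiers whose covariance shrinks as examples arrive. We then determine, up to absolute constants and including all logarithms, the best worst-case value that any supervised bound valid for all weight vectors can take under a multi-view margin condition, and show that the new bound attains it. Spherical Gaussian posteriors cannot attain it with any prior: they can stay at a constant where the new bound is $O(m^{-1}\ln^2 m)$ for $m$ examples.
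\end{abstract}

\section{Introduction}

In multi-view learning each example has several descriptions, such as the text of a web page and the text of the links to it. Co-regularization exploits this by favoring predictors whose outputs on the views are close. One would like a generalization bound that rewards such agreement and that can be computed from the training sample.

PAC-Bayes analysis is a natural candidate, since it gives sharp bounds for large margin classifiers \citep{LS02,Langford05} and allows the prior to depend on the data distribution \citep{Catoni07}. \citet{Sun17} introduced a Gaussian prior that penalizes the expected disagreement between two views, and estimated its divergence from a spherical Gaussian posterior. In their experiments, however, the best single-view bound was usually the tighter one, and they left further tightening as future work. As we recall in Section~\ref{sec:old}, their first two bounds are in fact never smaller than the single-view bound on the concatenated features.

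Other analyses take different routes. \citet{Farquhar06} and \citet{RB07} showed that agreement lowers the Rademacher complexity, and \citet{SR08} expressed the reduction through a modified kernel. Those bounds have complexity terms of order $m^{-1/2}$. The same kernel will appear in our margins. \citet{Sun22} combined a view-consistency prior with algorithmic stability. Their bound concerns the output of a stable algorithm, whereas ours hold for all weight vectors at once. \citet{Goyal17} and \citet{Henn24} treat a different model, weighted majority votes over view-specific voters. For a single view, tight margin bounds are due to \citet{GKL20} and \citet{LSch25}.

To profit from agreement, the posterior as well as the prior should be narrow in the directions where the views disagree, and these directions must be learned. Existing ways to learn a prior set examples aside \citep{Amb07,PH12}, pay for its dependence on the sample \citep{DR18,Riv20}, or pay one divergence for each update \citep{HG22,Wu24}. We update the covariance after every example and pay a single divergence, at the final covariance. The coupling that achieves this is borrowed from noise reduction in differential privacy \citep{Ligett17,White22}, where a sequence of decreasingly noisy releases costs only as much as the last one. We combine a matrix version of it with the martingale approach to PAC-Bayes bounds \citep{Seldin12}. Mistake bounds with a growing quadratic regularizer \citep{CCG05} are an online analogue.

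Specifically, we prove three results. The first is the new bound, Theorem~\ref{thm:mv}. The second is its optimality. Suppose that the features have norm at most $R$, that $\sigma$ is the agreement scale of the prior of \citet{Sun17}, and that a classifier has margin $\gamma\le1/4$ in the geometry of that prior. At a fixed confidence level, our bound on its error has expected order at most
\[
\frac{\ell}{\gamma^2m}\Big(1+\frac{R^2\ell}{m\sigma^2}\Big),
\qquad
\ell=\max\Big\{1,\ \ln\frac{\gamma^2m}{1+R^2/(m\sigma^2)}\Big\}.
\]
When this is below one, no bound valid for all weight vectors, PAC-Bayesian or not, has a smaller order in the worst case. The third result is that a spherical posterior, with any prior, gives a worst-case order of at least $\min\{1,(1+R^2/\sigma^2)/(\gamma^2m)\}$. The dependence on $R^2/\sigma^2$ thus improves by a factor of $m$, up to logarithms.

Section~\ref{sec:old} reviews the bounds with spherical posteriors. Sections~\ref{sec:new} and~\ref{sec:semi} derive the new supervised and semi-supervised bounds. Section~\ref{sec:rate} gives their rate and the lower bounds. Section~\ref{sec:alg} relates them to multi-view SVMs, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

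\section{PAC-Bayes Bounds with Spherical Posteriors}
\label{sec:old}

Let $\D$ be a distribution of pairs $(\x,y)$, where $y\in\{-1,1\}$ and $\x=[\x_1;\x_2]\in\mathbb{R}^d\setminus\{\mathbf 0\}$ stacks the two views. Put $\tx=[\x_1;-\x_2]$, so that $\bu^\top\tx$ is the disagreement of the two halves of a weight vector $\bu$. The error of $\bu$ is $e_\D(\bu)=\Pr(y\bu^\top\x\le0)$. Given a sample $S=((\x_t,y_t))_{t=1}^m\sim\D^m$ and a distribution $Q$ of weight vectors, $E_{Q,\D}$ and $\hat E_{Q,S}$ are the $Q$-averages of the true and the training error. We write $\tilde F$ for the standard normal upper tail, and $KL_+(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ if $p>q$, with value $0$ otherwise. Throughout, $\|\w\|=1$ and $\mu\ge0$.

\begin{theorem}[PAC-Bayes bound, \citealp{Langford05}]
\label{thm:pb}
Fix $\D$, a prior $P$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $Q$ satisfies
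\[
KL_+(\hat E_{Q,S}\|E_{Q,\D})\le\frac{KL(Q\|P)+\ln\frac{m+1}{\delta}}{m}.
\]
\end{theorem}

The \emph{single-view bound} is the case $P=\N(\mathbf 0,\I)$, $Q=\N(\mu\w,\I)$. There the divergence is $\mu^2/2$ and $\hat E_{Q,S}=\frac1m\sum_t\tilde F(\mu y_t\w^\top\x_t/\|\x_t\|)$.

If $Q$ is a mixture of Gaussians centered at $\mu\w$, then $e_\D(\w)\le2E_{Q,\D}$ by symmetry. Hence, writing $\wedge$ for the minimum, an inequality $KL_+(q\|E_{Q,\D}\wedge\frac12)\le c$ yields
\[
e_\D(\w)\le\Gamma(q,c):=2\sup\{p\in[0,\tfrac12]:KL_+(q\|p)\le c\}.
\]
We compare bounds through this value. Capping $E_{Q,\D}$ at $\frac12$ only replaces error bounds above one by one. For $q<p\le\frac12$ we have $(p-q)^2/(2p)\le KL_+(q\|p)\le-\ln(1-p)\le2p$, and so
\begin{equation}
\min\{1,\max(q,c)\}\le\Gamma(q,c)\le4(q+c).
\label{eq:gamma}
\end{equation}

For $\sigma>0$ define
\begin{equation}
A=\I+\frac{\E(\tx\tx^\top)}{\sigma^2},\qquad
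\hat A=\I+\frac1{m\sigma^2}\sum_{i=1}^m\tx_i\tx_i^\top .
\label{eq:A}
\end{equation}
\citet{Sun17} take $P=\N(\mathbf 0,A^{-1})$ and $Q=\N(\mu\w,\I)$, and assume $\|\x\|\le R$. With $s_i=\|\x_i\|^2/\sigma^2$, their dimension-independent bound~2 states that $m\,KL_+(\hat E_{Q,S}\|E_{Q,\D})$ is at most
\begin{multline}
\frac{\mu^2}2\w^\top\hat A\w+\frac1{2m}\sum_{i=1}^m\big(s_i-\ln(1+s_i)\big)\\
+\frac12\Big(\frac{(1+\mu^2)R^2}{\sigma^2}+\ln\big(1+\tfrac{R^2}{\sigma^2}\big)\Big)\sqrt{\frac{\ln(2/\delta)}{2m}}+\ln\frac{2(m+1)}\delta .
\label{eq:old}
\end{multline}
Their bound~1 has the same first term, a similar third term and a larger last term. Its second term is at least $\frac1{2m}\sum_is_i-\frac d2\ln\big(\frac1m\sum_i(1+s_i)^{1/d}\big)$, which is nonnegative because $(1+s)^{1/d}\le1+s/d$. Since $\w^\top\hat A\w\ge1$, both bounds are at least the single-view bound at level $\delta/2$, on every sample. The disagreement is charged in the divergence, and nothing is gained in the empirical error.

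\section{Sequential Multi-view PAC-Bayes Bounds}
\label{sec:new}

Call positive definite matrices $A_1\preceq A_2\preceq\dots\preceq A_m$ \emph{admissible} if each $A_t$ is a measurable function of the first $t-1$ examples. We use one random weight vector $\bu_t$ for each example. Fix a center $\bv_0$. Given $S$, let the prior $P_S$ be the law of $(\bu_1,\dots,\bu_m)$ generated backwards by
\begin{equation}
\bu_m\sim\N(\bv_0,A_m^{-1}),\qquad
\bu_t=\bu_{t+1}+\boldsymbol\xi_t,\qquad
\boldsymbol\xi_t\sim\N(\mathbf 0,A_t^{-1}-A_{t+1}^{-1}),
\label{eq:prior}
\end{equation}
where $\bu_m,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{m-1}$ are independent and the increments may be degenerate. The posterior $Q_S$ is defined in the same way with $\bv$ in place of $\bv_0$. Under $Q_S$ we have $\bu_t\sim\N(\bv,A_t^{-1})$. The next theorem gives the two properties of this pair that we need.

\begin{theorem}
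\label{thm:kl}
We have $KL(Q_S\|P_S)=\frac12(\bv-\bv_0)^\top A_m(\bv-\bv_0)$. Moreover, the law of $(\bu_1,\dots,\bu_t)$ under $P_S$ depends only on the first $t-1$ examples.
\end{theorem}
\begin{proof}
The map to $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{m-1},\bu_m)$ is a linear bijection. In these coordinates both laws are products, and only the last factors differ. Their divergence is the stated one. Next, under $P_S$ the vector $(\bu_1,\dots,\bu_t)$ is Gaussian, with $\E\bu_i=\bv_0$ and $\mathrm{Cov}(\bu_i,\bu_j)=A_{\max(i,j)}^{-1}$. Its law is therefore determined by $A_1,\dots,A_t$.
\end{proof}

The true errors of the $\bu_t$ vary with $t$, so the binomial argument behind Theorem~\ref{thm:pb} is not available. We replace it by an inequality for the function
\[
L_\theta(q,p)=q\ln\theta-\ln(1-p+p\theta),\qquad 0<\theta\le1,
\]
which also underlies the bounds of \citet{Catoni07}.

\begin{theorem}
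\label{thm:mix}
For all $q,p\in[0,1]$,
\[
\exp\{m\,KL_+(q\|p\wedge\tfrac12)\}\le1+m\int_0^1e^{mL_\theta(q,p)}\,d\theta .
\]
\end{theorem}
\begin{proof}
Since $L_\theta$ is nondecreasing in $p$, we may assume $p\le\frac12$. The claim is trivial unless $q<p$. Put $\Lambda=KL_+(q\|p)$ and $\theta_*=\frac{q(1-p)}{p(1-q)}\in[0,1)$. Substitution gives $L_{\theta_*}=\Lambda$, as a limit if $q=0$. Also $\partial_\theta L_\theta\ge-p/(1-p)\ge-1$. Hence $L_\theta\ge\Lambda-(\theta-\theta_*)$ on $[\theta_*,1]$, and
\[
m\int_{\theta_*}^1e^{mL_\theta}d\theta\ge e^{m\Lambda}\big(1-e^{-m(1-\theta_*)}\big),
\qquad
1=e^{mL_1}\ge e^{m\Lambda}e^{-m(1-\theta_*)}.
\]
Add the two inequalities.
\end{proof}

Theorems~\ref{thm:kl} and~\ref{thm:mix} lead to the following general bound, proved in Appendix~\ref{app:seq}.

\begin{theorem}[Sequential PAC-Bayes bound]
\label{thm:seq}
Fix $\D$, an admissible sequence, a center $\bv_0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $\bv$ satisfies
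\[
KL_+\bigg(\frac1m\sum_{t=1}^m\tilde F\Big(\frac{y_t\bv^\top\x_t}{(\x_t^\top A_t^{-1}\x_t)^{1/2}}\Big)\,\bigg\|\,E_{Q,\D}\wedge\frac12\bigg)
\le\frac{\frac12(\bv-\bv_0)^\top A_m(\bv-\bv_0)+\ln\frac{m+1}\delta}{m},
\]
where $Q=\frac1m\sum_{t=1}^m\N(\bv,A_t^{-1})$.
\end{theorem}

For multi-view learning we accumulate the disagreements of the earlier examples, and normalize the margin accordingly:
\begin{equation}
A_t=\I+\frac1{m\sigma^2}\sum_{i<t}\tx_i\tx_i^\top,\qquad
\gamma_t(\x,y)=\frac{y\w^\top\x}{(\x^\top A_t^{-1}\x)^{1/2}}.
\label{eq:At}
\end{equation}
The earliest matrices carry little information, so we allow the first $r\ge0$ examples to be left out of the averages. Define
\begin{equation}
Q=\frac1{m-r}\sum_{t=r+1}^m\N(\mu\w,A_t^{-1}),\qquad
\Es=\frac1{m-r}\sum_{t=r+1}^m\tilde F\big(\mu\gamma_t(\x_t,y_t)\big).
\label{eq:Q}
\end{equation}
Then $E_{Q,\D}=\frac1{m-r}\sum_{t>r}\E_{(\x,y)\sim\D}\tilde F(\mu\gamma_t(\x,y))$. In infinite dimension we take this formula as the definition of $E_{Q,\D}$. It still gives $e_\D(\w)\le2E_{Q,\D}$.

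\begin{theorem}[Sequential multi-view PAC-Bayes bound]
\label{thm:mv}
Let the two views lie in separable Hilbert spaces. Fix any $\D$, $\sigma\in(0,\infty]$, $r\in\{0,\dots,m-1\}$ and $\delta\in(0,1]$, and use \eqref{eq:At} and \eqref{eq:Q}. With probability at least $1-\delta$ over $S\sim\D^m$,
\begin{equation}
\forall\w,\mu:\quad
KL_+\big(\Es\,\big\|\,E_{Q,\D}\wedge\tfrac12\big)\le
\frac{\frac{\mu^2}2\w^\top\hat A\w+\ln\frac{m-r+1}\delta}{m-r}.
\label{eq:main}
\end{equation}
\end{theorem}

The proof is also in Appendix~\ref{app:seq}. For $r=0$, the numerator is \eqref{eq:old} with both middle terms deleted and a smaller last term. In addition $\x^\top A_t^{-1}\x\le\|\x\|^2$, so every positive margin is at least as large as before. For a classifier without training errors, both arguments of $\Gamma$ are thus at most their earlier values. A misclassified example can contribute up to twice as much as before. To guard against this, apply the theorem with $r=0$ at both $\sigma$ and $\infty$, each at level $\delta/2$. The smaller of the two values is then at most bounds~1 and~2 of \citet{Sun17}, for every sample and every $\w,\mu$.

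Theorem~\ref{thm:seq} also permits a center $\bv_0$ learned from the first $r$ examples. It covers more than two views as well: add to $A_t$ one disagreement term for each pair of views and each earlier example.

One cannot simply replace every $A_t$ by $\hat A$. Let $\be_0,\be_1,\dots$ be orthonormal, $\beta=0.01$ and $m\sigma^2=\beta^2$. Let $y=1$ and $\x=[\beta\be_0+\be_j;\beta\be_0]$, with $j$ uniform on $\{1,\dots,2m\}$. The vector $\mu\w=[3\be_0;3\be_0]$ has output $6\beta$ and $\mu^2\w^\top\hat A\w=18$. On the sample, $(\x_i^\top\hat A^{-1}\x_i)^{1/2}\le(\tx_i^\top\hat A^{-1}\tx_i)^{1/2}+\|\x_i-\tx_i\|\le3\beta$. If $j$ is unseen, then $\x^\top\hat A^{-1}\x\ge1$. So $\N(\mu\w,\hat A^{-1})$ has training error at most $\tilde F(2)<0.03$ and true error at least $\frac12\tilde F(6\beta)>0.2$ for every $m$, while the right side of \eqref{eq:main} with $r=0$ tends to zero.

\section{Semi-supervised Sequential PAC-Bayes Bounds}
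\label{sec:semi}

Suppose that we also have unlabeled examples $\x_{m+1},\dots,\x_n$, independent of $S$. They can enter all the matrices:
\begin{equation}
A_t=\I+\frac1{n\sigma^2}\Big(\sum_{j=m+1}^n\tx_j\tx_j^\top+\sum_{i<t}\tx_i\tx_i^\top\Big),\qquad
\hat A=\I+\frac1{n\sigma^2}\sum_{i=1}^n\tx_i\tx_i^\top .
\label{eq:semi}
\end{equation}

\begin{theorem}[Semi-supervised sequential multi-view PAC-Bayes bound]
\label{thm:semi}
Theorem~\ref{thm:mv} holds with $A_t$ and $\hat A$ given by \eqref{eq:semi}.
\end{theorem}

Appendix~\ref{app:seq} proves this together with Theorem~\ref{thm:mv}, which is the case $n=m$.

\section{Optimality of the Multi-view Bounds}
\label{sec:rate}

Fix $R,\sigma\in(0,\infty)$ and let $A$ be as in \eqref{eq:A}. The normalized margin in the geometry of the prior $\N(\mathbf 0,A^{-1})$ is
\[
\gamma_A(\x,y)=\frac{y\w^\top\x}{(\w^\top A\w)^{1/2}(\x^\top A^{-1}\x)^{1/2}} .
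\]
It far exceeds the Euclidean margin when the two halves of $\w$ agree and most of the length of $\x$ lies in directions of disagreement. For $\gamma\in(0,1]$ and $\varepsilon\in[0,1]$, let $\mathcal M(\gamma,\varepsilon)$ be the set of pairs $(\D,\w)$ such that $\|\x\|\le R$ almost surely and $\Pr(\gamma_A(\x,y)<\gamma)\le\varepsilon$. Put
\begin{equation}
\kappa=\frac{R^2}{n\sigma^2},\qquad
\ell=\max\Big\{1,\ln\frac{\gamma^2m}{1+\kappa}\Big\},\qquad
\Psi=\min\Big\{1,\ \varepsilon+\frac{\ell(1+\kappa\ell)}{\gamma^2m}+\frac{\ln(1/\delta)}m\Big\}.
\label{eq:psi}
\end{equation}
In this section $m\ge4$, so that $\ell\le\ln m$. Any unlabeled examples are drawn independently from the marginal of $\D$.

\subsection{Upper Bound}

We need to compare $\x^\top A_t^{-1}\x$ with $\x^\top A^{-1}\x$. The next inequality does so for one vector at a time, which avoids the logarithm of the dimension in matrix concentration bounds. Its case $k=1$ is close to a trace inequality of \citet[Lemma~2]{MR22}.

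\begin{theorem}
\label{thm:mom}
Let $\tx_1,\dots,\tx_N$ be i.i.d.\ with norm at most $R$ and second moment matrix $C$. Let $\lambda>0$ and $G=\I+\lambda^{-1}\sum_i\tx_i\tx_i^\top$. For every fixed $\x\ne\mathbf 0$ and every integer $1\le k\le N$,
\[
\big(\E(\x^\top G^{-1}\x)^k\big)^{1/k}\le\x^\top\Big(\I+\frac{k\lfloor N/k\rfloor}{\lambda+kR^2}\,C\Big)^{-1}\x .
\]
\end{theorem}
\begin{proof}
First let $k=1$. For any reals $\alpha_i$, completing squares gives
\[
\x^\top G^{-1}\x=\max_\bv\{2\bv^\top\x-\bv^\top G\bv\}\le\Big\|\x-\sum_i\alpha_i\tx_i\Big\|^2+\lambda\sum_i\alpha_i^2 .
\]
Take $b=1/(\lambda+R^2)$, $\bh=(\I+NbC)^{-1}\x$ and $\alpha_i=b\,\tx_i^\top\bh$. The vector inside the norm has mean $\bh$ and total variance at most $Nb^2R^2\bh^\top C\bh$. The last term has mean $Nb^2\lambda\bh^\top C\bh$. Hence
\[
\E\,\x^\top G^{-1}\x\le\|\bh\|^2+Nb\,\bh^\top C\bh=\x^\top(\I+NbC)^{-1}\x .
\]

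For general $k$, choose $k$ disjoint blocks of $\lfloor N/k\rfloor$ indices. Let $G_j=\I+\frac k\lambda\sum_i\tx_i\tx_i^\top$, with the sum over block $j$. Then $G\succeq\frac1k\sum_jG_j$, so
\[
\frac1{\x^\top G^{-1}\x}=\min_{\bv^\top\x=1}\bv^\top G\bv\ge\frac1k\sum_{j=1}^k\frac1{\x^\top G_j^{-1}\x}\ge\prod_{j=1}^k(\x^\top G_j^{-1}\x)^{-1/k}.
\]
Thus $(\x^\top G^{-1}\x)^k\le\prod_j\x^\top G_j^{-1}\x$. The factors are independent, and the first case applies to each with $\lambda/k$ in place of $\lambda$.
\end{proof}

Let $B^*(S,\w)$ be the infimum over $\mu$ of $\Gamma(\Es,c)$, where $c$ is the right side of \eqref{eq:main}, $r=\lfloor m/2\rfloor$, and the matrices are those of \eqref{eq:semi}. With probability at least $1-\delta$ we have $e_\D(\w)\le B^*(S,\w)$ for all $\w$. Computing $B^*$ requires no knowledge of $R$, $\gamma$ or $\varepsilon$. The following theorem is proved in Appendix~\ref{app:up}.

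\begin{theorem}[Rate of the multi-view bound]
\label{thm:up}
For every $n\ge m$ and every $(\D,\w)\in\mathcal M(\gamma,\varepsilon)$, in any dimension,
\[
\E B^*(S,\w)\le550\,\Psi .
\]
\end{theorem}

The proof also applies if the matrix is frozen at $A_{r+1}$, which is ordinary data splitting. The rate therefore comes from the shape of the posterior and from Theorem~\ref{thm:mom}. The sequential prior is what lets the same examples shape the covariance and count in the denominator of \eqref{eq:main}, down to $r=0$.

\subsection{Lower Bounds}

Call a measurable function $B(S,\w)\in[0,1]$ a \emph{valid bound} if, for every $\D$ with $\|\x\|\le R$, with probability at least $1-\delta$ we have $e_\D(\w)\le B(S,\w)$ for all $\w$. It may depend on $R,\sigma,\gamma,\varepsilon$ and $\delta$, and may have any form.

\begin{theorem}[Lower bound for all valid bounds]
\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $n=m$, $\gamma\le\frac14$ and $\delta\le\frac14$, and let each view have dimension at least $34m+1$. For every valid bound $B$ there is $(\D,\w)\in\mathcal M(\gamma,\varepsilon)$ with
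\[
\E B(S,\w)\ge c_0\Psi .
\]
\end{theorem}

The proof, in Appendix~\ref{app:low}, places errors on points that the sample misses, as in the single-view lower bounds of \citet{GKL20}. A symmetry argument then transfers the large value of $B$ to a classifier with no errors and a large multi-view margin. Under the conditions of Theorem~\ref{thm:low} we conclude that
\[
c_0\Psi\le\inf_{B\text{ valid}}\ \sup_{(\D,\w)\in\mathcal M(\gamma,\varepsilon)}\E B(S,\w)\le550\,\Psi .
\]
In particular, both factors of $\ell$ in \eqref{eq:psi} are necessary.

Our last theorem, proved in Appendix~\ref{app:sph}, shows that changing only the prior cannot give this rate.

\begin{theorem}[Lower bound for spherical posteriors]
\label{thm:sph}
Let $\gamma\le\frac14$ and $\delta\le\frac14$, and consider the inequality
\begin{equation}
\Gamma\Big(\hat E_{Q,S},\frac{KL(Q\|P)+\ln\frac{m+1}\delta}m\Big)\ge2^{-10}\min\Big\{1,\frac{1+R^2/\sigma^2}{\gamma^2m}\Big\}.
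\label{eq:sph}
\end{equation}
In a sufficiently large finite dimension there is a distribution $\D$ with two properties.
\begin{enumerate}
\item[(i)] For any prior $P$, which may depend on $\D$ and on $S$, there is a fixed $\w$ with $(\D,\w)\in\mathcal M(\gamma,0)$ such that, with probability at least $\frac12$, inequality \eqref{eq:sph} holds for all $Q=\N(a\mu\w,a^2\I)$ with $a>0$ and $\mu\ge0$.
\item[(ii)] For $P=\N(\mathbf 0,\I)$, with probability at least $1-\delta$, inequality \eqref{eq:sph} holds for $Q=\N(\mu\w,\I)$ simultaneously for all $\w$ and $\mu$.
\end{enumerate}
\end{theorem}

For example, fix $\gamma$ and $\delta$, and let $\sigma^2=R^2/m$. The right side of \eqref{eq:sph} is then a constant, whereas $\E B^*(S,\w)=O(m^{-1}\ln^2m)$ on $\mathcal M(\gamma,0)$. By part~(ii) and Section~\ref{sec:old}, bounds~1 and~2 of \citet{Sun17} stay above this constant even after $\w$, $\mu$ and their own agreement scale are optimized. Appendix~\ref{app:sph} checks that part~(i) covers all eight bounds of that paper.

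\section{Application to Multi-view SVMs}
\label{sec:alg}

Write $\mu\w=[\bv_1;\bv_2]$ and $C_2=1/(2n\sigma^2)$, and let $\x_1^i,\x_2^i$ be the views of example $i$. The complexity term in \eqref{eq:main} is
\[
\frac{\mu^2}2\w^\top\hat A\w=\frac12\big(\|\bv_1\|^2+\|\bv_2\|^2\big)+C_2\sum_{i=1}^n\big(\bv_1^\top\x_1^i-\bv_2^\top\x_2^i\big)^2 .
\]
This is the regularizer of the supervised and semi-supervised multi-view SVMs used by \citet{Sun17}. A fixed $C_2$ corresponds to a fixed $\kappa=2C_2R^2$, which is the regime of the example above. In that regime the second term of \eqref{eq:old} grows linearly in $m$.

The margins can be computed from the kernels $k_1,k_2$ of the two views. Let $K_1,K_2$ be the Gram matrices of the examples that enter $A_t$, and let $\Delta$ have entries $k_1(\x_i,\x)-k_2(\x_i,\x)$ over the same examples. The Woodbury identity gives
\[
\x^\top A_t^{-1}\x=k_1(\x,\x)+k_2(\x,\x)-\Delta^\top(K_1+K_2+n\sigma^2\I)^{-1}\Delta .
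\]
This is the diagonal of the co-regularization kernel of \citet{SR08}, built from the preceding examples. If the unlabeled examples are listed first, the matrices to be inverted are leading blocks of one matrix. One Cholesky factorization therefore gives all $m$ normalizations in $O(n^3)$ operations, and they do not depend on $\w$ or $\mu$.

\section{Conclusion}
\label{sec:end}

We have obtained a multi-view PAC-Bayes bound that uses the observed agreement to enlarge the margins and charges only the co-regularizer for it. In the supervised case its rate is the best possible for a bound that holds for all weight vectors, and spherical posteriors do not reach that rate.

The optimality is in the worst case and up to constants, including the constant in front of $\varepsilon$. It does not rule out smaller bounds for the output of one particular algorithm. We have not proved a matching lower bound when unlabeled examples are plentiful, and we have not evaluated the bounds on benchmark data. Both are natural next steps.

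\appendix

\section{Proofs of Theorems~\ref{thm:seq}, \ref{thm:mv} and~\ref{thm:semi}}
\label{app:seq}

Fix $\theta\in(0,1]$, let $\mathbf 1\{\cdot\}$ be the indicator function, and define
\[
\phi_t(\bu)=\frac{\theta^{\mathbf 1\{y_t\bu^\top\x_t\le0\}}}{1-(1-\theta)e_\D(\bu)},\qquad
M_t(\theta)=\int\prod_{i=1}^t\phi_i(\bu_i)\,dP_S,\qquad M_0(\theta)=1.
\]
For each fixed $\bu$, the mean of $\phi_t(\bu)$ over $(\x_t,y_t)$ is one. The integral defining $M_t$ involves only the law of $(\bu_1,\dots,\bu_t)$. By Theorem~\ref{thm:kl}, this law is fixed once the first $t-1$ examples are given. Tonelli's theorem then shows that the conditional mean of $M_t(\theta)$ given these examples is $M_{t-1}(\theta)$. Thus $\E M_m(\theta)=1$, and
\[
W=1+m\int_0^1M_m(\theta)\,d\theta\qquad\text{satisfies}\qquad\E W=m+1 .
\]

Now fix $S$ and $\bv$. Let $q$ be the empirical average in Theorem~\ref{thm:seq}, and let $K=KL(Q_S\|P_S)$. Under $Q_S$ we have $\bu_t\sim\N(\bv,A_t^{-1})$, so $q=\frac1m\sum_tQ_S(y_t\bu_t^\top\x_t\le0)$ and $E_{Q,\D}=\frac1m\sum_t\E_{Q_S}e_\D(\bu_t)$. It follows that
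\[
mL_\theta(q,E_{Q,\D})\le\E_{Q_S}\sum_{t=1}^m\ln\phi_t(\bu_t)\le K+\ln M_m(\theta).
\]
The first step is Jensen's inequality for the convex function $p\mapsto-\ln(1-(1-\theta)p)$. The second is the change of measure inequality $\E_Qf\le KL(Q\|P)+\ln\E_Pe^f$ for bounded $f$. By Theorem~\ref{thm:mix} and $K\ge0$,
\begin{equation}
\exp\{m\,KL_+(q\|E_{Q,\D}\wedge\tfrac12)-K\}\le W\qquad\text{for all }\bv .
\label{eq:W}
\end{equation}
Markov's inequality gives $W\le(m+1)/\delta$ with probability at least $1-\delta$. Inserting the value of $K$ from Theorem~\ref{thm:kl} proves Theorem~\ref{thm:seq}.

For Theorems~\ref{thm:mv} and~\ref{thm:semi} in finite dimension, condition on the unlabeled examples and on the first $r$ labeled ones. The sequence $A_{r+1},\dots,A_m$ is admissible for the remaining $m-r$ examples. Apply Theorem~\ref{thm:seq} with $\bv_0=\mathbf 0$ and $\bv=\mu\w$, and use $A_m\preceq\hat A$.

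In infinite dimension, project each view onto its first $j$ basis vectors. Let $W_j$ be the variable $W$ for the $m-r$ projected examples. A projected example equal to zero is counted as an error, which leaves the argument for \eqref{eq:W} intact. As $j\to\infty$, the matrices built from the projected examples converge to $A_t$ in operator norm. Thus, for every $\bv$ and every $\x\ne\mathbf 0$, the normalized margin of the projection of $\bv$ converges to that of $\bv$. So $q$ and $K$ converge, and $E_{Q,\D}$ converges by dominated convergence. Since $KL_+$ is lower semicontinuous, \eqref{eq:W} holds in the limit, for sample size $m-r$, with $\liminf_jW_j$ on the right. By Fatou's lemma this variable has mean at most $m-r+1$, and Markov's inequality applies as before. \qed

\section{Proof of Theorem~\ref{thm:up}}
\label{app:up}

Let $k=\lceil\ell\rceil\le2\ell$ and $a=6(1+k\kappa)$. For $t>r=\lfloor m/2\rfloor$, the matrix $A_t$ is built from $N=n-m+t-1$ examples independent of $(\x_t,y_t)$, with $\lambda=n\sigma^2$. Since $m\ge4$, we have $N\ge n/3$ and $k\le\lceil\ln m\rceil\le\lfloor m/2\rfloor\le N$. Therefore $k\lfloor N/k\rfloor\ge N/2\ge n/6$, and with $C=\E(\tx\tx^\top)$,
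\[
\I+\frac{k\lfloor N/k\rfloor}{\lambda+kR^2}C\succeq\I+\frac C{a\sigma^2}\succeq\frac Aa .
\]
Apply Theorem~\ref{thm:mom} conditionally on $\x_t$. Markov's inequality for the $k$th moment gives
\[
\Pr\big(\x_t^\top A_t^{-1}\x_t>ea\,\x_t^\top A^{-1}\x_t\big)\le e^{-k}.
\]

Choose the nonrandom $\mu$ with $\mu^2\w^\top A\w=2eak/\gamma^2$. Except with probability $\varepsilon+e^{-k}$, we then have $\mu\gamma_t(\x_t,y_t)\ge\sqrt{2k}$. As $\tilde F(\sqrt{2k})\le e^{-k}$, we get $\E\Es\le\varepsilon+2e^{-k}$. Using \eqref{eq:gamma}, $\E\hat A=A$ and $m-r\ge m/2$,
\[
\E B^*(S,\w)\le4\varepsilon+8e^{-k}+\frac8m\Big(\frac{eak}{\gamma^2}+\ln(m+1)+\ln\frac1\delta\Big).
\]
Put $z=(1+\kappa)/\gamma^2\ge1$ and $Z=\ell(1+\kappa\ell)/\gamma^2\ge\ell z$. Then
\[
e^{-k}\le\frac zm\le\frac Zm,\qquad
\frac{eak}{\gamma^2}\le24eZ,\qquad
\ln(m+1)\le1+\ell+\ln z\le\ell+z\le2Z .
\]
Since $8(3+24e)<550$ and $B^*\le1$, the theorem follows. \qed

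\section{Proof of Theorem~\ref{thm:low}}
\label{app:low}

Let $\be_0,\be_1,\dots$ be orthonormal vectors in each view, and put
\[
\bg=[\be_0;\be_0]/\sqrt2,\qquad\tilde\bg=[\be_0;-\be_0]/\sqrt2,\qquad\bff_j=[\be_j;\mathbf 0]\quad(j\ge1),\qquad\rho=R/\sqrt2 .
\]
It suffices to prove a lower bound for each of the three terms of $\Psi$, truncated at one, and then to take the largest.

\paragraph{The terms in $\varepsilon$ and $\delta$.}
Let $\D_\eta$ have $\x=R\bg$ and $\Pr(y=-1)=\eta$. For $\w=\bg$ we have $\gamma_A(\x,y)=y$ and $e_{\D_\eta}(\bg)=\eta$. Thus $(\D_\varepsilon,\bg)\in\mathcal M(\gamma,\varepsilon)$, and for this pair $\E B\ge(1-\delta)\varepsilon\ge\frac34\varepsilon$.

If $\eta<1-\delta^{1/m}$, the sample with all labels positive has probability greater than $\delta$ under $\D_\eta$. Validity forces $B(S,\bg)\ge\eta$ on that sample. It occurs almost surely under $\D_0$, so for the pair $(\D_0,\bg)$ we get $\E B\ge1-\delta^{1/m}\ge\frac12\min\{1,\ln(1/\delta)/m\}$.

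\paragraph{Distributions for the main term.}
Let $\psi=\ell(1+\kappa\ell)/(\gamma^2m)$, and define
\[
N=\Big\lceil\frac{16m}\ell\Big\rceil,\qquad
H=1+\frac{\rho^2}{N\sigma^2},\qquad
\nu=N\Big(1-\frac1N\Big)^m,\qquad
\tau=\Big\lfloor\min\Big\{\frac H{16\gamma^2},\frac\nu2\Big\}\Big\rfloor .
\]
From $1\le\ell\le\ln m$ we obtain
\begin{equation}
16\le N\le\frac{17m}\ell,\qquad
H\ge\frac{1+\kappa\ell}{34},\qquad
\nu\ge Ne^{-2m/N}\ge Ne^{-\ell/8}\ge\frac{16e^{7\ell/8}}\ell\ge14 .
\label{eq:par}
\end{equation}
In particular $1\le\tau\le N$.

Put $\beta=\rho/\sqrt H$. For a set $V\subset\{1,\dots,2N\}$ of size $N$, let $\D_V$ have $y=1$ and $\x=\beta\bg+\omega\rho\bff_j$, where $j$ is uniform on $V$ and $\omega$ is an independent uniform sign. Then $\|\x\|\le R$, $\tx=\beta\tilde\bg+\omega\rho\bff_j$, and
\[
A=\I+\frac{\beta^2}{\sigma^2}\tilde\bg\tilde\bg^\top+(H-1)\sum_{j\in V}\bff_j\bff_j^\top,\qquad
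\x^\top A^{-1}\x=\beta^2+\frac{\rho^2}H=2\beta^2 .
\]
For a set $T\subset\{1,\dots,2N\}$ of size $\tau$, let $\bv_T=\bg/\beta+\frac2\rho\sum_{j\in T}\bff_j$ and $\w_T=\bv_T/\|\bv_T\|$. We use two cases.
\begin{itemize}
\item If $T\subset V$, then $e_{\D_V}(\w_T)=\tau/(2N)$.
\item If $T\cap V=\emptyset$, then $\bv_T^\top\x=1$ and $\bv_T^\top A\bv_T=\beta^{-2}+4\tau/\rho^2$. So $\gamma_A>0$ and $\gamma_A^{-2}=2+8\tau/H\le2+1/(2\gamma^2)\le\gamma^{-2}$. Hence $(\D_V,\w_T)\in\mathcal M(\gamma,0)\subset\mathcal M(\gamma,\varepsilon)$.
\end{itemize}

\paragraph{The sample does not distinguish the two cases.}
Draw $V$ uniformly and then $S\sim\D_V^m$. Let $J$ be the set of indices seen in $S$, and $Y=N-|J|$. Then $\E Y=\nu$. Given $V$, the events that different indices are unseen are negatively correlated, because $(1-2/N)^m\le(1-1/N)^{2m}$. So $\mathrm{Var}(Y)\le\nu$, and Chebyshev's inequality gives $\Pr(Y<\tau)\le4/\nu\le\frac12$.

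On the event $Y\ge\tau$, which is determined by $S$, draw $T$ uniformly among the $\tau$-subsets of $V\setminus J$. Also draw $T'$ uniformly among the $\tau$-subsets of the complement of $V$, independently of $S$ given $V$. Given $S$, the set $V$ is uniform among the $N$-sets containing $J$, since they all give $S$ the same likelihood. By symmetry, given any $S$ with $Y\ge\tau$, each of $T$ and $T'$ is therefore uniform among the $\tau$-subsets of $\{1,\dots,2N\}\setminus J$. It follows that
\[
\Pr\Big(B(S,\w_{T'})\ge\frac\tau{2N}\Big)\ge\Pr\Big(Y\ge\tau,\ B(S,\w_T)\ge\frac\tau{2N}\Big)\ge\frac12-\delta\ge\frac14 .
\]
The second step uses the validity of $B$ under each $\D_V$.

Given $(V,T')$, the sample still has law $\D_V^m$. So some fixed disjoint pair $(V,T')$ satisfies
\[
\E B(S,\w_{T'})\ge\frac\tau{8N}\ge\frac1{16}\min\Big\{\frac H{16\gamma^2N},\frac\nu{2N}\Big\}\ge\frac1{16}\min\Big\{\frac\psi{9248},\frac{e^{-\ell/8}}2\Big\},
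\]
where we used \eqref{eq:par}. If $\ell=1$, then $e^{-\ell/8}\ge\frac12$. If $\ell>1$, then $\psi\le\ell^2(1+\kappa)/(\gamma^2m)=\ell^2e^{-\ell}\le e^{-\ell/8}$. In both cases the right side is at least an absolute constant times $\min\{1,\psi\}$. \qed

\section{Proof of Theorem~\ref{thm:sph}}
\label{app:sph}

Keep $\bg,\bff_j$ and $\rho$ from Appendix~\ref{app:low}, but now set $H=1+R^2/(4\sigma^2)$ and $\beta=2\gamma\rho/\sqrt H$. Let $y=1$ and $\x=\beta\bg+\boldsymbol\zeta$, where $\boldsymbol\zeta=\frac R2[\omega_1\be_1;\omega_2\be_1]$ with independent uniform signs $\omega_1,\omega_2$. The norm of $\x$ is constant and at most $R$. We have $A\bg=\bg$, $A\boldsymbol\zeta=H\boldsymbol\zeta$, and $A\bff_j=\bff_j$ for $j\ge2$. Put $\mu_0=\|\x\|/(2\beta)$, so that
\[
\mu_0^2\ge\frac H{16\gamma^2}\ge\frac{1+R^2/\sigma^2}{64\gamma^2}.
\]
It is enough to show that the left side of \eqref{eq:sph} is at least $\min\{0.3,\mu_0^2/(16m)\}$.

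\paragraph{Part (i).}
Let $N=\lfloor e^{\mu_0^2/8}\rfloor$ and $\w_j=(\bg+\bff_j)/\sqrt2$ for $2\le j\le N+1$. Each $\w_j$ has $\gamma_A>0$ and $\gamma_A^{-2}=2(\beta^2+\rho^2/H)/\beta^2=2+1/(2\gamma^2)\le\gamma^{-2}$. Thus $(\D,\w_j)\in\mathcal M(\gamma,0)$. The sets
\[
\Omega_j=\{\bu:\bff_j^\top\bu>\bff_i^\top\bu\text{ for all }i\in\{2,\dots,N+1\}\setminus\{j\}\}
\]
are disjoint. For every sample, at least half of them therefore satisfy $P(\Omega_j)\le2/N$. By averaging, some fixed $j$ satisfies this with probability at least $\frac12$. Work on that event, and let $Q=\N(a\mu\w_j,a^2\I)$.

If $\mu\le\mu_0$, then $\hat E_{Q,S}\ge\tilde F(1/2)>0.3$. If $\mu>\mu_0$, then $Q(\Omega_j)\ge1-N\tilde F(\mu/2)\ge\frac12$, because $\tilde F(s)\le\frac12e^{-s^2/2}$ for $s\ge0$. The data processing inequality then gives
\[
KL(Q\|P)\ge Q(\Omega_j)\ln\frac1{P(\Omega_j)}-\ln2\ge\frac12\ln\frac N2-\ln2\ge\frac{\mu_0^2}{16}-\ln4 .
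\]
Since $\ln(1/\delta)\ge\ln4$, the claim follows from \eqref{eq:gamma} in both cases.

\paragraph{Part (ii).}
If $\mu>\mu_0$, then $KL(Q\|P)>\mu_0^2/2$ and \eqref{eq:gamma} applies. Otherwise put $s=\mu\beta\w^\top\bg/\|\x\|$ and $b=\mu\w^\top\boldsymbol\zeta/\|\x\|$. Then $|s|\le\frac12$ and $b$ has a symmetric distribution, so
\[
E_{Q,\D}=\frac12+\frac12\E\big[\tilde F(b+s)-\tilde F(b-s)\big]\ge\frac12-\frac{|s|}{\sqrt{2\pi}}>0.3 .
\]
On the event of Theorem~\ref{thm:pb}, the left side of \eqref{eq:sph} is at least $\min\{1,2E_{Q,\D}\}>0.3$. \qed

\paragraph{The eight bounds of \citet{Sun17}.}
All of them use $Q=\N(\mu\w,\I)$. We take the parameters of their priors to be fixed in advance. Bounds~1 and~2 are at least the single-view bound. The first semi-supervised bound is an instance of Theorem~\ref{thm:pb}. Bounds~5 and~6 are instances of it on a subsample, and the proof of part~(i) applies to a subsample without change.

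For the remaining three bounds, let $\bh=\frac\eta m\sum_iy_i\x_i$, where $\eta$ is their scale for the prior center. Dropping nonnegative terms as in Section~\ref{sec:old} shows that each numerator is at least
\[
\tfrac12\big(\|\bh-\mu\w\|+\mu\big)^2-\mu\bh^\top\w+\tfrac12\mu^2+\ln\tfrac{m+1}\delta\ \ge\ \tfrac12\|\bh-\mu\w\|^2+\ln\tfrac{m+1}\delta ,
\]
where the inequality is Cauchy--Schwarz. Part~(i) thus applies with the sample-dependent prior $\N(\bh,\I)$.

\end{document}
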